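# Sharp Gain Thresholds for Saddle-Point Dynamics with Nonlinear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** On strongly convex problems with affine constraints, the PID saddle-point flow converges for all gains. We determine which gains remain safe when the constraint Jacobian obeys the same singular value bounds but depends on the state. The main tool is a realization theorem: such constraints, with an arbitrarily small cost, can reproduce the signals of a time-varying sector nonlinearity. As a consequence, with two or more constraints, the circle criterion is necessary and sufficient, up to its boundary, for a linear multiplier controller to keep the violation bounded. For PID control this gives an explicit threshold on the proportional gain. A single constraint has a different, transcendental threshold, which we also compute. For nonconvex costs and two or more constraints, we locate the proportional gain needed for global convergence up to an additive constant independent of the gains. It follows that the useful derivative gains lie in a bounded window, which need not contain zero. All thresholds are attained by bilevel problems with a quadratic lower level.

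## 1 Introduction

Our subject is the nonlinear program

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad h(x)=0,\tag{1}$$

with $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$ of class $C^2$. Let $J$ be the Jacobian of $h$. By placing a PID controller on the multipliers, Centorrino, Hoteit, Balta and Lygeros [1] obtain the *PID saddle-point flow* (PID-SPF)

$$(I+k_dJ^\top J)\,\dot x=-\nabla f-J^\top(\xi+k_ph),\qquad \dot\xi=k_ih,\tag{2}$$

where $k_i>0$ and $k_p,k_d\ge0$. They prove that (2) contracts for all such gains if $f$ is strongly convex and smooth, $h$ is affine, and $a_{\min}I\preceq JJ^\top\preceq a_{\max}I$. In that setting tuning has no effect on stability, and their rate bound only deteriorates as $k_d$ grows.

The state-dependent metric $I+k_dJ^\top J$, which distinguishes (2) from earlier flows, appears only when $h$ is nonlinear. We therefore keep the two bounds on $JJ^\top$ and drop affinity. Integral action can then amplify the constraint violation exponentially, and derivative action can prevent this.

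*Literature review:* The view of multiplier dynamics as a damped oscillator goes back to [5], and PID multipliers were used in safe reinforcement learning in [6]. For affine constraints and strongly convex costs, exponential convergence is known under I [4], PI [3] and PID [1] control. The closest work on (2) with nonlinear equality constraints is [2], which proves local exponential stability and obtains the projected gradient flow as $k_d\to\infty$. Nonconvex guarantees are available for other schemes, including feedback linearization [7] and proximal augmented Lagrangian methods [8]. In regulation theory, [9] gives sufficient PID regions for nonaffine uncertain plants, and [10] gives exact regions for second-order plants that are scalar or have a constant input matrix.

We use several classical tools: the circle criterion and its link with complex perturbations [11, 12], Pyatnitskiy's worst-case switching law (see [13]), and Fletcher's multiplier estimate and merit function [14]. The twist map in Section 5.1 is modeled on the spiral maps of [15].

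*Contributions:* Treating $JJ^\top$ as an arbitrary time-varying gain looks conservative, because it comes from one fixed map $h$ evaluated along the flow. Theorem 4.1 shows that essentially nothing is lost. We deduce an exact test for linear multiplier controllers of any order (Theorem 4.2). For (2) with $m\ge2$ it reads

$$k_p>\sqrt{k_i}\left(\sqrt{k_d+1/a_{\min}}-\sqrt{k_d+1/a_{\max}}\right).$$

For $m=1$ the exact threshold is different, and its ratio to this one tends to $2/\pi$ as $k_d\to\infty$ (Theorem 4.3).

We then prove global convergence for nonconvex costs under an explicit condition that is sharp up to an additive constant (Theorem 4.4). It shows when derivative action helps and when it harms. Finally, we exhibit attracting periodic orbits below the threshold for a strongly convex quadratic cost, and apply the results to bilevel optimization.

## 2 Mathematical Preliminaries

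We write $\|\cdot\|$ for the Euclidean norm and its induced norm, and $\|\cdot\|_{L^p}$ for signal norms. "Smooth" means $C^\infty$ from now on.

**Disks.** We identify $\mathbb R^2$ with $\mathbb C$ and denote the imaginary unit by $\mathrm j$. For real $\alpha\le\beta$, the closed disk with diameter $[\alpha,\beta]$ is

$$\mathbb D[\alpha,\beta]=\{a\in\mathbb C:\operatorname{Re}\,(a-\alpha)\overline{(a-\beta)}\le0\}.$$

If $\alpha>0$, the map $a\mapsto1/a$ sends it onto $\mathbb D[1/\beta,1/\alpha]$.

**Bounded real lemma** [16]. Let $\mathcal A,\mathcal B,\mathcal C$ be real matrices with $\mathcal A$ Hurwitz and $\sup_\omega\|\mathcal C(\mathrm j\omega I-\mathcal A)^{-1}\mathcal B\|<1$. Then there is $P\succ0$ with

$$\mathcal A^\top P+P\mathcal A+P\mathcal B\mathcal B^\top P+\mathcal C^\top\mathcal C\prec0.$$

## 3 Problem Formulation

As in [1, 3], the flow (2) is the interconnection of the plant

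$$\dot x=-\nabla f(x)-J(x)^\top\lambda,\qquad y=h(x),\tag{3}$$

with the controller $\lambda=\xi+k_py+k_d\dot y$, $\dot\xi=k_iy$. Define

$$G=JJ^\top,\qquad \ell=-G^{-1}J\nabla f,\qquad v=\nabla f+J^\top\ell,\qquad \phi=f+\ell^\top h.$$

Here $\ell$ is the least-squares multiplier and $v$ is the projection of $\nabla f$ onto $\ker J$. A pair $(x,\xi)$ is a stationary point of (1) exactly when $h$, $v$ and $\xi-\ell$ vanish.

**Assumption (Regularity).** Fix $0<a_{\min}<a_{\max}$ and $\Lambda\ge0$.

- **(A1)** $a_{\min}I\preceq G(x)\preceq a_{\max}I$ for all $x$.
- **(A2)** The map $\ell$ is $\Lambda$-Lipschitz.
- **(A3)** The optimal value $f^\star$ of (1) is finite.

Given (A1), condition (A2) holds for some $\Lambda$ whenever $\nabla f$ is bounded and $\nabla f$ and $J$ are Lipschitz. We call $\ell$ *normally constant* if its Jacobian annihilates the range of $J^\top$. We set $b=0$ in that case, and $b=\Lambda/\sqrt{a_{\min}}$ otherwise.

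**Lemma 3.1 (Plant identities).** *Under (A1), solutions of (3) satisfy*

$$\dot y=-G(\lambda-\ell),\qquad \|\dot x\|^2=\|v\|^2+\dot y^\top G^{-1}\dot y,\qquad \dot\phi=-\|v\|^2+y^\top\dot\ell.\tag{4}$$

*If (A2) also holds, every $x$ lies within distance $\|h(x)\|/\sqrt{a_{\min}}$ of a feasible point $\bar x$ with*

$$f(\bar x)\le\phi(x)+\tfrac b2\|h(x)\|^2.\tag{5}$$

*Proof.* We have $\dot x=-v-J^\top(\lambda-\ell)$ and $Jv=0$. This gives the first two identities and $\dot f=-\|v\|^2-\ell^\top\dot y$, from which the third follows.

For (5), fix $y=h(x)$ and solve $x'(\tau)=-J^\top G^{-1}y$ on $[0,1]$, starting at $x$. The speed is at most $\|y\|/\sqrt{a_{\min}}$ and $h(x(\tau))=(1-\tau)y$. Moreover,

$$\tfrac{d}{d\tau}f(x(\tau))=\ell(x(\tau))^\top y\le\ell(x)^\top y+b\tau\|y\|^2.$$

Take $\bar x=x(1)$. ∎

**Definition 3.1 (Global convergence).** The flow (2) is *globally convergent* if every trajectory exists on $[0,\infty)$ and $y$, $v$ and $\xi-\ell$ belong to $L^2(0,\infty)$.

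In particular, the smallest squared stationarity residual on $[0,T]$ is then $O(1/T)$. The definition also has the usual asymptotic consequences.

**Lemma 3.2 (Limit behavior).** *Assume (A1)–(A3) and global convergence. Then $h(x(t))\to0$, and every limit point of a trajectory is stationary. If $f$ restricted to the feasible set has bounded sublevel sets, every trajectory is bounded.*

*Proof.* By (4) and the controller equation, $\dot y\in L^2$, and hence $\dot x,\dot\ell\in L^2$. Thus $y$ and $\xi-\ell$ tend to zero, and $\phi$ converges. If $x(t_k)\to\hat x$ with $t_k\to\infty$, then $x(t_k+\cdot)\to\hat x$ uniformly on $[0,1]$. Since $v\in L^2$, this forces $v(\hat x)=0$. Boundedness follows from (5). ∎

Set

$$W=k_dI+G^{-1},\qquad w_-=k_d+\frac1{a_{\max}},\qquad w_+=k_d+\frac1{a_{\min}},$$

so that $w_-I\preceq W\preceq w_+I$. By (4), trajectories of (2) satisfy

$$W\dot y=-(\xi-\ell)-k_py,\qquad\dot\xi=k_iy.\tag{6}$$

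We also record a scaling property. For $\gamma>0$, the substitution

$$(f,\xi,k_p,k_i,k_d)\mapsto(\gamma f,\gamma\xi,\gamma k_p,\gamma^2k_i,k_d)\tag{7}$$

only speeds up time by the factor $\gamma$.

Equation (6) is an oscillator whose mass $W$ is modulated by the geometry of the constraints. This leads to our question.

> *Which controllers can a nonlinear constraint drive into resonance, and what does the derivative gain do about it?*

## 4 Exact Gain Regions for Nonlinear Constraints

### 4.1 Realization of Sector Signals

When $f=0$, (A1) and (4) imply the sector inequality

$$(\dot y+a_{\min}\lambda)^\top(\dot y+a_{\max}\lambda)\le0.\tag{8}$$

The next theorem is a converse. It makes no reference to the controller.

**Theorem 4.1 (Nonlinear constraints realize sector signals).** *Let $\lambda,y:[0,\infty)\to\mathbb R^m$ be smooth and satisfy (8). Set $r=\dot y+a_{\min}\lambda$ and $q=-\lambda^\top r$, and suppose that $\int_0^\infty\sqrt q\,dt=\infty$. For every $\varepsilon\in(0,1)$ and $t_0>0$ there are smooth $f,h$ on $\mathbb R^{m+1}$ such that:*

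1. *(A1) holds, $|f|\le\varepsilon$, $\|\nabla f\|\le\varepsilon$, and (1) has a minimizer;*
2. *the plant (3) has a solution on $[t_0,\infty)$ with input $\lambda$ and output $y$.*

*If $\inf q>0$, one can take $f=0$.*

*Proof.* Inequality (8) says that $\|r\|^2\le(a_{\max}-a_{\min})q$. In particular, $q\ge0$. We use one primal coordinate as a clock. Put

$$\epsilon(t)=\varepsilon e^{-t},\qquad\sigma=\sqrt{q+\epsilon^2},\qquad z(t)=\int_0^t\sigma .$$

The map $t\mapsto z(t)$ is a diffeomorphism of $[0,\infty)$. Hence we can define $\Phi$ and $F$, both vanishing at $0$, by

$$\Phi'(z(t))=r/\sigma,\qquad F'(z(t))=-\epsilon^2/\sigma.\tag{9}$$

Then $\|\Phi'\|^2\le a_{\max}-a_{\min}$, $|F'(z(t))|\le\epsilon(t)$, and $F(z(t))=-\int_0^t\epsilon^2\in[-\varepsilon^2/2,0]$.

We extend both functions to $\mathbb R$ without changing $\Phi'$ or $F$ on $[z(t_0),\infty)$. Multiply $\Phi'$ by a cutoff that vanishes near $0$, and extend it by zero. Continue $F$ smoothly to the left with $|F|,|F'|\le\varepsilon$ and with $F=-\varepsilon$ near $-\infty$. For $x=(u,z)\in\mathbb R^m\times\mathbb R$, let

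$$h(u,z)=\sqrt{a_{\min}}\,u+\Phi(z),\qquad f(u,z)=F(z).\tag{10}$$

Then $G=a_{\min}I+\Phi'\Phi'^\top$, and every $z$ is feasible for a suitable $u$. This proves item 1.

For item 2, set $u(t)=(y(t)-\Phi(z(t)))/\sqrt{a_{\min}}$. For $t\ge t_0$,

$$\dot u=\frac{\dot y-r}{\sqrt{a_{\min}}}=-\sqrt{a_{\min}}\,\lambda,\qquad \dot z=\frac{\epsilon^2+q}{\sigma}=-F'-\Phi'^\top\lambda .$$

These are the equations (3). If $\inf q>0$, the same construction works with $\epsilon\equiv0$ and $F\equiv0$. ∎

### 4.2 Linear Multiplier Controllers

Suppose that each constraint $j=1,\dots,m$ is regulated by a copy of the controller

$$\dot\xi_j=A_c\xi_j+B_cy_j,\qquad\lambda_j=C_c\xi_j+k_py_j+k_d\dot y_j,\tag{11}$$

where $(A_c,C_c)$ is observable and $k_d\ge0$. This class includes PID, filtered derivatives and dual momentum. For complex $w\neq0$, define

$$\mathcal A(w)=\begin{bmatrix}A_c&B_c\\-C_c/w&-k_p/w\end{bmatrix}.$$

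Let $\mu^\star$ be the largest real part of an eigenvalue of $\mathcal A(w)$ as $w$ ranges over $\mathbb D[w_-,w_+]$.

**Theorem 4.2 (The circle criterion is exact for $m\ge2$).** *Consider the closed loop (3), (11).*

1. *If $\mu^\star<0$, there are $C,c>0$ such that, for every problem with (A1) and bounded $\nabla f$, all trajectories exist on $[0,\infty)$ and satisfy*

$$\|(\xi,y)(t)\|\le Ce^{-ct}\|(\xi,y)(0)\|+C\sup\|\nabla f\|.\tag{12}$$

2. *If $\mu^\star>0$ and $m\ge2$, there is a smooth problem on $\mathbb R^{m+1}$, with (A1) and $f=0$, on which $\|h(x(t))\|$ grows exponentially along some trajectory.*

*Proof.* For item 1, define $c_0$ and $\varrho$ by $c_0\pm\varrho=1/w_\mp$. Then $W^{-1}=c_0I+\varrho\Delta(t)$ with $\|\Delta(t)\|\le1$. Let $\mathcal A_0=\mathcal A(1/c_0)$, $\mathcal B=[0\;\;{-\varrho}]^\top$ and $\mathcal C=[C_c\;\;k_p]$. By (4), the state $X=(\xi,y)$ solves

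$$\dot X=\big(\mathcal A_0\otimes I+\mathcal B\mathcal C\otimes\Delta(t)\big)X+(0,W^{-1}\ell).$$

By hypothesis, $\mathcal A_0+\delta\mathcal B\mathcal C$ is Hurwitz for every complex $\delta$ with $|\delta|\le1$. Hence $|\mathcal C(\mathrm j\omega I-\mathcal A_0)^{-1}\mathcal B|<1$ for all $\omega$, since otherwise its reciprocal would be a $\delta$ producing the eigenvalue $\mathrm j\omega$.

Take $P$ from the bounded real lemma. The form $X^\top(P\otimes I)X$ decays exponentially along the unforced system, uniformly in $\Delta(\cdot)$ and $m$. Since $\|\ell\|\le\|\nabla f\|/\sqrt{a_{\min}}$, variation of constants gives (12). Thus $\dot x$ is bounded and there is no finite escape.

For item 2, continuity provides an interior point $w$ of the disk at which $\mathcal A(w)$ has an eigenvalue $s$ with $\operatorname{Re}s>0$. By observability, the eigenvector can be normalized to $(\xi_0,1)$. Regard $(\xi,y)=(\xi_0,1)e^{st}$ as real signals in the first two channels, and set the other channels to zero.

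The controller output is $\lambda=-(w-k_d)\dot y$. Thus $\dot y=-a\lambda$, where $a=1/(w-k_d)$ is interior to $\mathbb D[a_{\min},a_{\max}]$. This gives (8), and $q=(\operatorname{Re}a-a_{\min})\|\lambda\|^2$ is bounded away from zero. Theorem 4.1 applies with $f=0$. ∎

With $f=0$, affine constraints test a controller only at real $w\in[w_-,w_+]$. Nonlinear constraints test it on the whole disk. This differs from the setting of [10], where a single real linear plant decides the gain region.

### 4.3 PID Thresholds for One and Several Constraints

Define $\vartheta:(-1,\infty)\to\mathbb R$ by

$$\vartheta(\cos\theta)=\theta\cot\theta\quad(0<\theta<\pi),\qquad\vartheta(1)=1,\qquad\vartheta(\cosh\theta)=\theta\coth\theta\quad(\theta>0).$$

This is an increasing bijection with $\vartheta(0)=0$. Let $K_1$ be the unique solution in $(0,2\sqrt{k_iw_+})$ of

$$\vartheta\Big(\frac{K_1}{2\sqrt{k_iw_-}}\Big)-\vartheta\Big(\frac{-K_1}{2\sqrt{k_iw_+}}\Big)=\frac12\log\frac{w_+}{w_-},\tag{13}$$

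and let

$$K_m=\sqrt{k_i}\,\big(\sqrt{w_+}-\sqrt{w_-}\big)\qquad(m\ge2).\tag{14}$$

**Theorem 4.3 (Exact thresholds for PID-SPF).** *Consider (2) on problems with $m$ constraints.*

1. *If $k_p>K_m$, then (12) holds for every problem with (A1) and bounded $\nabla f$. Moreover, there is $\Lambda_0>0$, depending only on the gains, $a_{\min}$ and $a_{\max}$, such that (2) is globally convergent under (A1)–(A3) whenever $\Lambda\le\Lambda_0$.*
2. *If $k_p<K_m$, then for all $\Lambda,\varepsilon>0$ there is a smooth problem on $\mathbb R^{m+1}$ that satisfies (A1)–(A3), has a minimizer, has $|f|,\|\nabla f\|\le\varepsilon$, and admits a trajectory with*

$$\limsup_{t\to\infty}\ t^{-1}\log\|h(x(t))\|>0.$$

*Proof.* We begin with item 1. The system (6) with $\ell=0$ is exponentially stable, uniformly in $W(\cdot)$. For $m=1$ this is Lemma A.2. For $m\ge2$, the eigenvalues of $\mathcal A(w)$ are the roots of $ws^2+k_ps+k_i$. They are stable for real $w$. By Lemma A.1 with $\Lambda=0$, they never reach the imaginary axis for $w\in\mathbb D[w_-,w_+]$. Hence $\mu^\star<0$, and the proof of Theorem 4.2 applies. In both cases (12) follows.

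Now assume (A1)–(A3) with $\Lambda\le1$. The state $X=(\xi-\ell,y)$ solves the same system with forcing $(-\dot\ell,0)$. On any interval of existence $[0,T]$, therefore,

$$\|X\|_{L^2}+\|X\|_{L^\infty}+\|\dot y\|_{L^2}\le C\big(\|X(0)\|+\Lambda\|\dot x\|_{L^2}\big).$$

By (4) and (5),

$$\|v\|_{L^2}^2\le\phi(x(0))-f^\star+\tfrac b2\|y(T)\|^2+\Lambda\|y\|_{L^2}\|\dot x\|_{L^2}.$$

Substituting both bounds into the second identity of (4) gives

$$\|\dot x\|_{L^2}^2\le\phi(x(0))-f^\star+C'\|X(0)\|^2+C'\Lambda^2\|\dot x\|_{L^2}^2,$$

where $C'$ does not depend on $T$ or on the problem. If $C'\Lambda^2<1$, all these norms are bounded uniformly in $T$. This excludes finite escape and proves global convergence.

We turn to item 2. For $m\ge2$, Lemma A.1 gives $s=\mathrm j\omega$ such that $-k_p/s-k_i/s^2$ is interior to $\mathbb D[w_-,w_+]$. Moving $s$ slightly to the right shows that $\mu^\star>0$, and Theorem 4.2 applies.

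For $m=1$, take $\chi$, $T$, $t_1$ and the growing solution $(\xi,y)$ from Lemma A.2. The PID output is $\lambda=-\dot y/(a_{\min}+\chi^4)$. Thus (8) holds, with $r=-\chi^4\lambda$, $q=\chi^4\lambda^2$ and $\int\sqrt q=\infty$. Apply Theorem 4.1 with $t_0$ so small that $\chi=0$ on $[0,t_0]$.

It remains to verify (A2). The multiplier $\ell=-F'\Phi'/(a_{\min}+\Phi'^2)$ depends on $z$ only. It vanishes except at points $z(t)$ with $t$ in the interior of $E=\bigcup_{k\ge0}[kT,kT+t_1]$. On $E$, the function $|\lambda|$ is bounded away from zero and $|\dot\lambda|\le C|\lambda|$. Formula (9) gives

$$\ell=-\frac{\epsilon^2}{\lambda}\,\frac{\Omega}{a_{\min}+\chi^4\Omega},\qquad\text{where}\quad\Omega=\frac{\chi^4}{\chi^4+\eta^2},\quad\eta=\frac{\epsilon}{|\lambda|}.$$

Here $\eta\le C\varepsilon$ and $|\dot\eta|\le C\eta$, with constants independent of $\varepsilon$. Since $\chi^3\eta^2/(\chi^4+\eta^2)^2\le\eta^{-1/2}$, we have $|\dot\Omega|\le C(1+\eta^{-1/2})$. Using $\dot z\ge\epsilon$, we obtain

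$$|d\ell/dz|\le|\dot\ell|/\epsilon\le C(\eta+\sqrt\eta)\le C'\sqrt\varepsilon .$$

Decreasing $\varepsilon$ gives (A2). ∎

The restriction $\Lambda\le\Lambda_0$ can be removed by scaling. Fix any $\Lambda>0$ and consider the gains $(\gamma k_p,\gamma^2k_i,k_d)$. If $k_p>K_m$, then by (7) they are globally convergent on the whole class for all $\gamma\ge\Lambda/\Lambda_0$. If $k_p<K_m$, they fail for every $\gamma$.

As $k_d\to\infty$, both thresholds decay like $k_d^{-1/2}$. Their ratio $K_1/K_2$ tends to $2/\pi$, because $\vartheta'(0)=\pi/2$.

**Remark 4.1 (Role of the cost when $m=1$).** If $m=1$ and $f=0$, the state stays on one gradient curve of $h$, so $W$ is a function of $y$. Then $\xi^2/(2k_i)+\int_0^yW(s)s\,ds$ has derivative $-k_py^2$, and no gains produce growth. The instability therefore needs a cost, although an arbitrarily small one suffices. The cost acts as a ratchet that keeps $x$ from retracing its path.

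### 4.4 Convergence Analysis of PID-SPF in Nonconvex Settings

We now make the dependence on $\Lambda$ explicit. For $k_i\ge\Lambda^2$, let

$$K=\sqrt{k_i\Big(k_d+\frac1{a_{\min}}\Big)}-\sqrt{(k_i-\Lambda^2)\Big(k_d+\frac1{a_{\max}}\Big)}.\tag{15}$$

For $\Lambda=0$ this reduces to (14).

**Theorem 4.4 (Global convergence without convexity).**

1. *Under (A1)–(A3), the flow (2) is globally convergent if $k_i>\Lambda^2$ and $k_p>K+\sqrt2\,b$.*
2. *Let $m\ge2$. Suppose that $k_i<\Lambda^2$, or that $k_i\ge\Lambda^2$ and $k_p<K$. Then some smooth problem with (A1)–(A3) and normally constant $\ell$ has a trajectory with $\|h(x(t))\|\equiv1$.*

*Proof.* **Step 1: Constants.** Let $\alpha=\sqrt{k_iw_+}$ and $\beta_0=\sqrt{(k_i-\Lambda^2)w_-}$, so that $K=\alpha-\beta_0$ and $b<\alpha$. If $b>0$, put $\tau=b/(\sqrt2\alpha)$. If $b=0$, take any $\tau\in(0,1)$ with $\tau\alpha<k_p-K$. Define

$$\beta=(1-\tau)\beta_0,\qquad S=\alpha+\beta,\qquad\delta=k_p-\alpha+\beta,\qquad R=k_i-\beta^2/w_-.$$

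Then $\delta=k_p-K-\tau\beta_0>b/\sqrt2$ and $R=\Lambda^2+\tau(2-\tau)(k_i-\Lambda^2)$. In particular, $Rw_+\ge\tau(2-\tau)\alpha^2\ge\tau\alpha S$. It follows that

$$\theta^2:=\max\Big\{\frac{\Lambda^2}{R},\ \frac{Sb^2}{2\delta Rw_+}\Big\}<1.$$

**Step 2: Dissipation.** Let $p=\ell-\xi-k_py$, which equals $W\dot y$ by (6). Put $e_1=p+\alpha y$ and $e_2=p-\beta y$, and consider

$$V=\tfrac12\|e_1\|^2+\tfrac12\|e_2\|^2+\tfrac12\delta(\alpha-\beta)\|y\|^2+S(\phi-f^\star).$$

We have $Sy=e_1-e_2$, $S\dot y=W^{-1}(\beta e_1+\alpha e_2)$, and

$$\dot e_1=\dot\ell-k_iy+(\beta-\delta)\dot y,\qquad\dot e_2=\dot\ell-k_iy-(\alpha+\delta)\dot y.$$

Together with (4), these give the identity

$$S\dot V=-e_1^\top(k_iI-\beta^2W^{-1})e_1-e_2^\top(\alpha^2W^{-1}-k_iI)e_2+2Se_1^\top\dot\ell-Q,$$

where $Q=S^2\|v\|^2+2S\delta\,\dot y^\top W\dot y$. The first term is at most $-R\|e_1\|^2$, and the second is nonpositive.

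To bound the third term, use (A2), (4) and $a_{\min}G^{-1}\preceq W/w_+$. For either value of $b$, they give

$$\|\dot\ell\|^2\le\Lambda^2\|v\|^2+\frac{b^2}{w_+}\dot y^\top W\dot y\le\frac{\theta^2RQ}{S^2}.$$

Therefore

$$S\dot V\le-(1-\theta)\big(R\|e_1\|^2+Q\big).\tag{16}$$

**Step 3: Nonnegativity.** By (5) and $\|e_1\|^2+\|e_2\|^2\ge S^2\|y\|^2/2$,

$$4V\ge\big(S^2+2\delta(\alpha-\beta)-2Sb\big)\|y\|^2.$$

Also, $S(\alpha-\beta)=\alpha^2-\beta^2\ge\Lambda^2w_+\ge b^2$. Hence $S$ times the coefficient of $\|y\|^2$ is at least

$$S^3-2bS^2+\sqrt2\,b^3\ge\big(\sqrt2-\tfrac{32}{27}\big)b^3\ge0.$$

So $V\ge0$, and (16) bounds $e_1$, $v$ and $\dot y$ in $L^2$. The same then holds for $p$, $y$, $\xi-\ell$ and $\dot x$. This excludes finite escape and proves item 1.

**Step 4: Necessity.** Lemma A.1 provides $\omega>0$, an interior point $w$ of $\mathbb D[w_-,w_+]$, and $d\in\mathbb D[0,\Lambda^2]$ such that

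$$\omega^2w+d=k_i+\mathrm j\omega k_p.\tag{17}$$

Moreover, $d=0$ or $\operatorname{Im}d>0$. We can write $d=\mathrm j\omega c^2/(\rho+\mathrm j\omega)$ with $0\le c\le\Lambda$ and $\rho>0$. Indeed, for $d\ne0$ this amounts to $\operatorname{Re}(1/d)\ge\Lambda^{-2}$ and $\operatorname{Im}(1/d)<0$.

As in the proof of Theorem 4.2, the signals $y=e^{\mathrm j\omega t}$ and $\lambda_0=-(w-k_d)\dot y$ are realized with zero cost by a constraint $h(x)$ satisfying (A1). Add a variable $\tilde x\in\mathbb R^m$ and the cost

$$f(x,\tilde x)=\tfrac\rho2\|\tilde x\|^2-c\,\tilde x^\top h(x).$$

Then $f^\star=0$, and $\ell=c\tilde x$ is $\Lambda$-Lipschitz and normally constant. The plant becomes

$$\dot x=-J^\top(\lambda-c\tilde x),\qquad\dot{\tilde x}=cy-\rho\tilde x.$$

It has the solution $\tilde x=cy/(\rho+\mathrm j\omega)$ with input $\lambda=\lambda_0+c\tilde x$. By (17), $\mathrm j\omega\lambda=(k_i+\mathrm j\omega k_p-\omega^2k_d)y$. Thus $\lambda$ is the PID output with $\xi=k_iy/(\mathrm j\omega)$. ∎

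For $m\ge2$, the threshold $K$ is exact on problems with normally constant $\ell$. On the full class, the critical proportional gain lies between $K$ and $K+\sqrt2\,\Lambda/\sqrt{a_{\min}}$, for all $k_i>\Lambda^2$ and $k_d\ge0$.

A term of this size cannot be dropped in general. Let $b=\Lambda/\sqrt{a_{\min}}$, $h=\sqrt{a_{\min}}\,x$ and $f=-\frac b2\|h\|^2$. Then $w_+\ddot y+(k_p-b)\dot y+k_iy=0$, so $k_p>b$ is necessary. Item 1 is therefore also sharp within the factor $1+\sqrt2$.

**Remark 4.2 (The derivative window).** Let $0<\Lambda^2<k_i$. The sign of $\partial K/\partial k_d$ is that of $w_-/w_+-1+\Lambda^2/k_i$. Hence $K$ decreases until

$$k_d^\star=\frac{k_i}{\Lambda^2}\Big(\frac1{a_{\min}}-\frac1{a_{\max}}\Big)-\frac1{a_{\min}}$$

and then increases without bound. When $k_d^\star\ge0$, the minimum of $K$ is $\Lambda\sqrt{1/a_{\min}-1/a_{\max}}$, which does not depend on $k_i$.

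Thus PI control needs a penalty $k_p$ of order $\sqrt{k_i}$ for large $k_i$, whereas tuned PID control needs only a bounded one. On the other hand, for fixed $k_p$ and $k_i$, every sufficiently large $k_d$ fails on some problem. The projected gradient limit of [1, 2] therefore does not carry a uniform guarantee to large finite $k_d$.

## 5 Examples

### 5.1 Quadratic Cost with an Attracting Cycle

Each counterexample above exhibits a single trajectory. The next result shows that failure can also occur on an open set of initial states and persist under perturbation.

**Proposition 5.1 (Attracting periodic orbit).** *Let $0<k_p<K_2$. There is a smooth diffeomorphism $h$ of $\mathbb R^2$ that satisfies (A1) and is linear outside an annulus, with the following property. For $f=\frac\rho2\|x\|^2$ and all small $\rho>0$, the flow (2) has an exponentially attracting periodic orbit on which $h\neq0$.*

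*Proof.* Hyperbolic periodic orbits persist under $C^1$-small perturbations, so it suffices to treat $\rho=0$. Apply Lemma A.1 with $\Lambda=0$, and use (7) to normalize $\omega=1$. Write $g_-=1/a_{\max}$, $g_+=1/a_{\min}$ and $\sigma=\sqrt{k_i-k_d}$. Then $\sigma^2+\mathrm jk_p$ is interior to $\mathbb D[g_-,g_+]$, that is,

$$k_p^2<(\sigma^2-g_-)(g_+-\sigma^2).\tag{18}$$

Let $U$ be the set of $\nu=\nu_1+\mathrm j\nu_2$ with $\nu_1>0$ for which the Gram matrix of $(\nu,\mathrm j\sigma)$ has spectrum in $(g_-,g_+)$. The spectral condition reads

$$g_-+\frac{g_-\nu_2^2}{\sigma^2-g_-}<\nu_1^2<g_+-\frac{g_+\nu_2^2}{g_+-\sigma^2}.$$

So $U$ is open and convex, and it contains $\sigma$. By (18), it also contains a point $\nu$ with $\nu_2=-k_p/\sigma$.

Choose a smooth real function $\psi$, supported in $(1/2,2)$, with

$$\psi(1)=0,\qquad\psi'(1)=1,\qquad|\psi|\le\varepsilon,\qquad-\varepsilon\le\psi'\le1+\varepsilon.$$

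The value $\psi''(1)$ can be prescribed freely. Define

$$h^{-1}(re^{\mathrm j\theta})=\varphi(r)e^{\mathrm j\theta},\qquad\varphi(r)=\sigma r+(\nu-\sigma)\psi(r).$$

In the polar frame, $G^{-1}$ is the Gram matrix of $(\varphi',\mathrm j\varphi/r)$. The segment $[\sigma,\nu]$ lies in $U$, so (A1) holds for small $\varepsilon$. The map just defined is a proper local diffeomorphism of the plane, and hence a diffeomorphism.

With $y=re^{\mathrm j\theta}$ and $\xi=(\zeta_1+\mathrm j\zeta_2)e^{\mathrm j\theta}$, the flow becomes

$$W(r)\begin{bmatrix}\dot r\\r\dot\theta\end{bmatrix}=-\begin{bmatrix}\zeta_1+k_pr\\\zeta_2\end{bmatrix},\qquad\dot\zeta_1=k_ir+\dot\theta\zeta_2,\qquad\dot\zeta_2=-\dot\theta\zeta_1.$$

At $r=1$ we have

$$W_{12}=-k_p,\quad W_{22}=k_i,\quad W_{12}'=k_p(1-\psi''(1)),\quad W_{22}'=2\sigma(\nu_1-\sigma).$$

Thus $(r,\zeta_1,\zeta_2)=(1,0,-k_i)$ is an equilibrium with $\dot\theta=1$, which is a periodic orbit of (2). The linearization there has characteristic polynomial proportional to

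$$Ds^3+(N-k_p)s^2+\Big(2D+E+\frac{k_p^2}{k_i}\Big)s+2N-\frac{k_pE}{k_i},$$

where $D=\det W(1)/k_i>0$, $E=2k_d+2\sigma\nu_1>0$ and $N=W_{12}'+k_p(E-k_i)/k_i$. By the Routh–Hurwitz test, this polynomial is stable for large $N$. We make $N$ large through the choice of $\psi''(1)$. ∎

Near its unique feasible point, this problem is a quadratic program of the kind covered by [1], so no local analysis detects the cycle. Replacing $h$ by $\gamma h(\cdot/\gamma)$ with large $\gamma$ rescales the orbit and makes the second derivatives of $h$ arbitrarily small.

### 5.2 Bilevel Optimization

In [1], a bilevel problem with leader variable $z$ and follower cost $g(z,u)$ is written in the form (1) with $h=\nabla_ug$. Suppose that $g$ is $C^3$ and $\mu$-strongly convex in $u$, and that $\nabla_ug$ is $L$-Lipschitz, with $\mu<L$. Then (A1) holds with $a_{\min}=\mu^2$ and $a_{\max}=L^2$. Under (A2) and (A3), Theorem 4.4 supplies fixed gains that work from every initial state.

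The thresholds cannot be lowered for this subclass. The constraint (10) is the optimality condition of

$$g(z,u)=\tfrac\mu2\|u\|^2+u^\top\Phi(z),$$

so all counterexamples in Theorems 4.2–4.4 are bilevel problems with a quadratic follower.

As an illustration, take the gains $k_p=15$ and $k_i=100$ used in [1]. Let $a_{\min}=0.1$, $a_{\max}=10$, $\Lambda=1$ and $m\ge2$, so that $\sqrt2\,b<4.48$. Evaluating (15) and using Remark 4.2 gives:

| Derivative gain | Value of $K$ | Outcome |
|---|---|---|
| $0\le k_d\le6$ | above $15.4$ | fails on some problem |
| $20\le k_d\le4\cdot10^4$ | below $10.3$ | globally convergent on every problem |
| $k_d\ge10^5$ | above $16$ | fails on some problem |

## 6 Discussion and Conclusion

Uniformly regular nonlinear constraints act on a multiplier controller as a time-varying sector nonlinearity. This yields exact gain thresholds, one for a single constraint and one for several. Derivative action reduces the relative variation of the mass in (6) and so suppresses resonance. In excess, it makes the loop vulnerable to the coupling with the cost. Formula (15) quantifies both effects.

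We have not settled: (i) the boundary cases, such as $k_p=K_m$ and $k_i=\Lambda^2$; (ii) the additive gap in Theorem 4.4, and its sharp counterpart for $m=1$; (iii) whether $K_1$ remains exact under a bound on the second derivatives of $h$, which our construction does not control; and (iv) constraints such as the sphere, for which (A1) holds only near the feasible set.

## A Appendix

We prove the two facts about linear oscillators used above.

**Lemma A.1 (Two disks).**

1. *Suppose that $k_i<\Lambda^2$, or that $k_i\ge\Lambda^2$ and $k_p<K$. Then (17) has a solution with $\omega>0$, $w$ interior to $\mathbb D[w_-,w_+]$ and $d\in\mathbb D[0,\Lambda^2]$. If $\Lambda>0$, one can take $\operatorname{Im}d>0$.*
2. *If $\Lambda=0$ and $k_p>K$, then (17) with $d=0$ has no solution with $\omega\in\mathbb R$ and $w\in\mathbb D[w_-,w_+]$.*

*Proof.* Equation (17) says that the disks $\omega^2\mathbb D[w_-,w_+]$ and $\mathrm j\omega k_p+\mathbb D[k_i-\Lambda^2,k_i]$ meet. The squared distance between their centers, minus the squared sum of their radii, is

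$$\omega^2k_p^2+(\omega^2w_--k_i)(\omega^2w_+-k_i+\Lambda^2).$$

Divide this by $\omega^2$ and take the infimum over $\omega\ne0$. The result is $-\infty$ if $k_i<\Lambda^2$. Otherwise it is $k_p^2-K^2$, by the arithmetic–geometric mean inequality. This proves item 2, since $\omega=0$ is excluded by $k_i>0$.

In item 1, the expression is negative for some $\omega>0$. A point on the segment joining the centers is then interior to the first disk and lies in the second, in its interior if $\Lambda>0$. The imaginary part of this point is at most $\omega k_p$, so $\operatorname{Im}d\ge0$. If $\Lambda>0$, moving it slightly downward makes the inequality strict. ∎

**Lemma A.2 (Scalar oscillator with varying mass).** *Consider*

$$w(t)\dot y=-\xi-k_py,\qquad\dot\xi=k_iy,\qquad w(t)\in[w_-,w_+].$$

1. *If $k_p>K_1$, the system is exponentially stable, uniformly in $w(\cdot)$.*
2. *If $k_p<K_1$, there are $0<t_1<T$, $\Gamma>1$ and a smooth $T$-periodic function $\chi\ge0$, supported in $(0,t_1)$ modulo $T$, with $\chi^4\le a_{\max}-a_{\min}$ and the following property. For $w=k_d+1/(a_{\min}+\chi^4)$, some solution satisfies $(\xi,y)(t+T)=-\Gamma\,(\xi,y)(t)$ and $\dot y\ne0$ on $[0,t_1]$.*

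*Proof.* We follow the worst-case switching method described in [13].

**Step 1: The extremal half-turn.** Let $\zeta_\pm=k_p/(2\sqrt{k_iw_\pm})$, and assume $\zeta_+<1$. Start at $(\xi,y)=(-1,0)$. Use $w_-$ until $\dot y=0$, and then use $w_+$ until the solution reaches a point $(\Gamma_0,0)$.

For constant $w$, rescaling time by $\sqrt{k_i/w}$ gives $y''+2\zeta y'+y=0$, and $|\xi|=\sqrt{k_iw}\,|y'|$ at the zeros of $y$. If $\zeta=\cos\theta$, the solution with $y(0)=0$ and $y'(0)=1$ is

$$y(t)=e^{-\zeta t}\,\frac{\sin(t\sin\theta)}{\sin\theta}.$$

Its next extremum equals $e^{-\vartheta(\zeta)}$, and its previous extremum equals $-e^{-\vartheta(-\zeta)}$. The first formula also holds for $\zeta\ge1$, by the same computation with hyperbolic functions. Matching the two arcs at the extremum of $y$ gives

$$\Gamma_0=\sqrt{w_+/w_-}\;e^{\vartheta(-\zeta_+)-\vartheta(\zeta_-)}.$$

This is strictly decreasing in $k_p$, and by (13) it equals $1$ at $k_p=K_1$.

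**Step 2: Stability.** At $k_p=K_1$, the half-turn is a trajectory of the continuous vector field

$$F^\star(\xi,y)=\Big(k_iy,\ \max_{w\in[w_-,w_+]}\frac{-\xi-K_1y}{w}\Big).$$

Together with its reflection through the origin, it forms a closed $C^1$ curve with vertical tangents at $(\pm1,0)$. Neither linear arc lies on an eigenline, so the curve is transversal to the rays from the origin. It is therefore the unit level set of an even, positive function $\mathcal N$, homogeneous of degree one and $C^1$ away from the origin. For $y>0$ we have $\nabla\mathcal N\cdot F^\star=0$. We also have $\partial_y\mathcal N>0$ there, because the upper arc is traversed from left to right.

Now let $k_p>K_1$. Comparing the actual vector field with $F^\star$, and using symmetry for $y<0$, we find

$$\dot{\mathcal N}\le-\frac{k_p-K_1}{w_+}\,y\,\partial_y\mathcal N\le0.$$

Suppose that a sequence of solutions has $\mathcal N=1$ at time $0$ and $\mathcal N\to1$ at time $1$. By the Arzelà–Ascoli theorem, a subsequence converges uniformly on $[0,1]$. The inequality forces the limit to satisfy $y\equiv0$ and $\xi\equiv\pm1$. But then

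$$|y_k(1)-y_k(0)|=\Big|\int_0^1\frac{\xi_k+k_py_k}{w_k}\,dt\Big|\ge\frac1{2w_+}$$

for large $k$, a contradiction. So $\mathcal N$ contracts by a uniform factor in unit time, which proves item 1.

**Step 3: Instability.** If $k_p<K_1$, then $\Gamma_0>1$. Switch from $w_-$ to $w_+$ at a time $t_1$ slightly before $\dot y$ vanishes, and let $T$ be the next zero of $y$. By continuity, the amplification still exceeds $1$. Moreover, $\xi+k_py\ne0$ on $[0,t_1]$.

The transition matrix over $[0,T]$ thus has an eigenvalue below $-1$. Its determinant is $\exp(-\int_0^Tk_p/w)\le1$, so this eigenvalue is simple. Choose $\chi$ so that $\chi^4$ approximates $(a_{\max}-a_{\min})\mathbf 1_{[0,t_1]}$ in $L^1(0,T)$. The eigenvalue remains real and below $-1$, and the corresponding solution changes by a uniformly small amount on $[0,T]$. This proves item 2. ∎
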